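\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\DeclareMathOperator{\tr}{tr}
\newcommand{\calX}{\mathcal{X}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\I}{\mathbf{I}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bnu}{\boldsymbol{\nu}}
\newcommand{\zero}{\mathbf{0}}

\begin{document}

\title{\bf A Short Proof of Consistency for the Nearest Neighbour Estimator of the Density Information Matrix}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A short proof is given that Hofmeyr's nearest neighbour estimator of the Density Information Matrix is consistent. It uses one pointwise limit and one bound, both expressed through a ratio of uniform order statistics. Two of the four original conditions on the density turn out to be unnecessary, the number of neighbours need not grow, and the convergence holds in mean square. We do require the density to be continuous on the whole space. The original proof uses this property, but the original statement omits it and is false without it. Indeed, we show that if the support has a smooth boundary then any jump of the density at that boundary makes the estimator diverge.
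\end{abstract}

\section{Introduction}\label{sec:intro}

One way to find informative projections of multivariate data is through the spectral decomposition of the Density Information Matrix (DIM). Early estimators of this matrix targeted the DIM of a surrogate, proportional to the squared density \citep{HL,LY,CIM}. Recently \citet{Hof} proposed a direct estimator. Given observations $\calX=\{\x_1,\dots,\x_n\}\subset\R^p$, let $\x_i^{(k)}$ be the $k$-th nearest neighbour of $\x_i$, and put $R_i=\|\x_i^{(k)}-\x_i\|$ and $S_i=\|\x_i^{(k+1)}-\x_i\|$. The estimator is $I(\calX,k)=\frac1n\sum_{i=1}^n\Phi_i$, where
\begin{equation}\label{eq:estimator}
\Phi_i=\frac p2\left(\Big(\frac1{R_i^2}+\frac1{S_i^2}\Big)\I-\frac{p}{R_i^2S_i^2}\big(\x_i^{(k)}-\x_i^{(k+1)}\big)\big(\x_i^{(k)}-\x_i^{(k+1)}\big)'\right).
\end{equation}

The only earlier analysis of its consistency that we know of is that of \citet[Theorem~1]{Hof}. It conditions on the two distances, expands a quotient of double surface integrals, and evaluates the resulting polynomial integrals. A separate lemma, with a lengthy proof, shows that moments of the ratio of the two distances converge uniformly over the support. Each of these two steps needs its own condition on the density.

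We keep the conditioning, the observation that Hessian terms integrate to zero, and the division into bias and variance, but replace both of those steps. First, regrouping $\Phi_i$ cancels its singular terms by symmetry, and the Hessian term never has to be evaluated. Second, we compare the probability contents of the two neighbour balls in place of their radii. The ratio of these has the same distribution at every point, so no uniform limit is needed.

The tools are classical. The reduction to uniform order statistics is described by \citet{BD}, and the link between the mean displacement to nearby points and the gradient of the log density goes back to \citet{FH}. Working at a scale which shrinks with the density is familiar from entropy estimation \citep{JGH,BSY}. Our variance bound is the usual combination of the Efron--Stein inequality with the cone argument of \citet{Stone}, as in \citet{Evans} and \citet{BD}, and is written out for completeness.

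Section~\ref{sec:dim} gives the one population level fact that we need. Section~\ref{sec:theory} states and proves the theorem, and Section~\ref{sec:conclusions} concludes. The appendix, which plays no part in that proof, shows why continuity must be assumed.

\section{The Density Information Matrix}\label{sec:dim}

Let $f$ be a density on $\R^p$ with support $\Omega=\{\x: f(\x)>0\}$. Its DIM is
\[
I(f)=\int_\Omega\frac{\nabla f(\x)\nabla f(\x)'}{f(\x)}\,d\x .
\]
\citet{HL} used this matrix for projection pursuit, and \citet{LY} related it to independent components. For us the important point is that a finite DIM forces a continuous density with bounded Hessian to flatten out at the edge of its support. Throughout, $\|\cdot\|$ is the Euclidean norm for vectors and the Frobenius norm for matrices.

\begin{lemma}\label{lem:flat}
Suppose that $f$ is continuous on $\R^p$, that $\Omega$ is bounded, that $f$ is twice differentiable on $\Omega$ with $\|\nabla^2f\|\le L$ for some $L>0$, and that $I(f)$ is finite. Then for all unit vectors $\bu$,
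\begin{equation}\label{eq:hess}
\int_\Omega\bu'\nabla^2f(\x)\bu\,d\x=0,
\end{equation}
and for all $\x\in\Omega$ and $\z\in\R^p$,
\begin{equation}\label{eq:taylor}
|f(\x+\z)-f(\x)-\z'\nabla f(\x)|\le\tfrac12L\|\z\|^2,\qquad\|\nabla f(\x)\|^2\le2Lf(\x).
\end{equation}
\end{lemma}

\begin{proof}
Fix $\bu$ and let $\phi$ be the restriction of $f$ to a line with direction $\bu$. By Fubini's theorem, $\int_{\phi>0}\dot\phi^2/\phi<\infty$ for almost every such line, and we consider only these. The set $\{\phi>0\}$ is a countable union of disjoint bounded open intervals, on each of which $\dot\phi$ is $L$-Lipschitz. At an endpoint $a$ we have $\phi(a)=0$, and $\dot\phi$ has a one-sided limit $b$. If $b\ne0$ then $\dot\phi(t)^2/\phi(t)\sim|b|/|t-a|$, which is not integrable. So $b=0$.

Thus $\ddot\phi$ integrates to zero over each interval, and Fubini's theorem gives Eq.~\eqref{eq:hess}. Also $\dot\phi$, extended by zero, is $L$-Lipschitz on the whole line and has primitive $\phi$. This gives the first inequality in Eq.~\eqref{eq:taylor} for $\z$ parallel to $\bu$ and almost every $\x\in\Omega$, hence for every $\x\in\Omega$ by continuity. The second, which is the inequality of \citet{Glaeser}, follows on taking $\z=-\nabla f(\x)/L$ and using $f(\x+\z)\ge0$.
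\end{proof}

\section{Consistency of $I(\calX,k)$ for the DIM}\label{sec:theory}

Write $\X_n=\{X_1,\dots,X_n\}$ for a sample from $f$. Let $v_0$ be the volume of the unit ball and $\sigma$ the uniform probability measure on the unit sphere. The letters $c$ and $C$ denote positive constants which depend only on $f$ and $p$, and may change from line to line.

\begin{theorem}\label{thm:main}
Let $X_1,X_2,\dots$ be i.i.d.\ on $\R^p$, $p>4$, with a continuous density $f$ whose DIM is finite. Suppose that
\begin{itemize}
\item[C1:] the support $\Omega$ is bounded;
\item[C2:] $f$ has bounded first and second derivatives on the interior of $\Omega$.
\end{itemize}
If the positive integers $k=k(n)$ satisfy
\begin{equation}\label{eq:rate}
k^{2-4/p}/n^{1-4/p}\to0,
\end{equation}
then $E\|I(\X_n,k)-I(f)\|^2\to0$. In particular $I(\X_n,k)\xrightarrow{P}I(f)$.
\end{theorem}

\paragraph{Comparison of Assumptions}
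Conditions C1 and C2 are those of \citet{Hof}, and finiteness of $I(f)$ is implicit in the conclusion there. We have dropped the requirement $k\to\infty$, as well as the two further conditions C3 and C4, which are recalled in the appendix. Two corrections to the original statement are needed.

The first is typographical. The rate is printed there with $p/4$ in place of $4/p$. No admissible sequence satisfies that version, since $k^{2-p/4}/n^{1-p/4}=k(n/k)^{p/4-1}\ge1$. Eq.~\eqref{eq:rate} is the rate which appears in the original proof.

The second is continuity. The original proof applies Taylor's formula on spheres which may cross the boundary of $\Omega$, and so treats $f$ as smooth across that boundary. We assume only continuity there. This does not follow from C1--C4, and the next result, proved in the appendix, shows that it cannot be left out.

\begin{proposition}\label{prop:jump}
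Let $p>4$, let $f$ satisfy C1 and C2, and let $\Omega$ be open with a $C^2$ boundary. If $f$ is not continuous on $\R^p$, then $\tr I(\X_n,k)\to\infty$ in probability for every sequence satisfying Eq.~\eqref{eq:rate}. This applies to the uniform density on the open unit ball, which satisfies all of C1--C4 and has $I(f)=\zero$.
\end{proposition}

We now prove Theorem~\ref{thm:main}. Eq.~\eqref{eq:rate} implies $k/n\to0$, so we may assume $n\ge k+3$. Ties between distances have probability zero and are ignored.

\subsection{A Single Term for Fixed $\x$}

Condition on $X_1=\x\in\Omega$, and write its $k$-th and $(k+1)$-th neighbours as $\x+RU$ and $\x+SV$, with $U,V$ unit vectors. Expanding the product in Eq.~\eqref{eq:estimator} gives
\begin{equation}\label{eq:regroup}
\Phi_1=\frac p2\left(\frac{\I-pUU'}{S^2}+\frac{\I-pVV'}{R^2}+p\,\frac{UV'+VU'}{RS}\right).
\end{equation}
Given the distances of $X_2,\dots,X_n$ from $\x$, their ranks are fixed and their directions are independent. A point at distance $r$ has a direction with $\sigma$-density $f(\x+r\bu)/\bar f(r)$, where $\bar f(r)=\int f(\x+r\bu)\,d\sigma(\bu)$. Hence
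\begin{equation}\label{eq:cond}
E[\Phi_1\mid R,S]=\frac p2\left(\frac{Q(R)}{S^2}+\frac{Q(S)}{R^2}+p\,\frac{m(R)m(S)'+m(S)m(R)'}{RS}\right),
\end{equation}
where, whenever $\bar f(r)>0$ (as is almost surely the case at $R$ and $S$),
\[
m(r)=\int\bu\,\frac{f(\x+r\bu)}{\bar f(r)}\,d\sigma(\bu),\qquad
Q(r)=\int(\I-p\bu\bu')\frac{f(\x+r\bu)}{\bar f(r)}\,d\sigma(\bu).
\]
Since $\int\bu\bu'\,d\sigma=\I/p$, the even function $\I-p\bu\bu'$ has mean zero. The constant and linear Taylor terms of $f$ therefore contribute nothing to $Q$.

\paragraph{The Distances}
Let $F(r)=P(\|X_2-\x\|\le r)$ and define
\[
T=\big(F(S)/F(R)\big)^{1/p}\ge1 .
\]
The variables $F(R)$ and $F(S)$ are the $k$-th and $(k+1)$-th smallest of $n-1$ independent uniforms on $[0,1]$. So $F(S)$ is Beta$(k+1,n-k-1)$, and given $F(S)$ the ratio $F(R)/F(S)$ is distributed as the largest of $k$ uniforms. Thus $T$ is independent of $F(S)$, and $P(T>t)=t^{-pk}$ for $t\ge1$, \emph{whatever the value of $\x$}. In particular
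\begin{equation}\label{eq:moments}
E[T^4]=\frac{pk}{pk-4}\le5,\qquad E[F(S)]=\frac{k+1}n,\qquad E[F(S)^{-1}]=\frac{n-1}k .
\end{equation}
As $F(r)>0$ for all $r>0$, the second of these gives $S\xrightarrow{P}0$. As $f$ is bounded we have $F(r)\le Cr^p$, so by independence and Jensen's inequality
\begin{equation}\label{eq:R4}
E[R^{-4}]\le C\,E\big[T^4F(S)^{-4/p}\big]\le C(n/k)^{4/p}.
\end{equation}

\paragraph{A Pointwise Limit}
As $r\to0$, a second order Taylor expansion at $\x$ gives
\[
\frac{m(r)}r\to\frac{\nabla f(\x)}{pf(\x)},\qquad
\frac{Q(r)}{r^2}\to\frac{A(\x)}{f(\x)},\qquad
A(\x):=\frac12\int(\I-p\bu\bu')\,\bu'\nabla^2f(\x)\bu\,d\sigma(\bu).
\]
Also $F(r)/r^p\to v_0f(\x)>0$, so that $S/R=T(1+o_P(1))$, and $T$ is bounded in probability. Substituting in Eq.~\eqref{eq:cond}, we obtain
\begin{equation}\label{eq:limit}
f(\x)E[\Phi_1\mid R,S]=\frac{\nabla f(\x)\nabla f(\x)'}{f(\x)}+\frac p2\big(T^{-2}+T^2\big)A(\x)+\Delta_n(\x),
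\end{equation}
with $\Delta_n(\x)\xrightarrow{P}\zero$ for each $\x\in\Omega$.

\paragraph{A Bound}
We claim that $\|\Delta_n(\x)\|\le CT^2$. Define $\rho>0$ by $f(\x)=16L\rho^2$, with $L$ as in Lemma~\ref{lem:flat}. By Eq.~\eqref{eq:taylor} we have $\|\nabla f(\x)\|\le6L\rho$, and so for $\|\z\|\le\rho$,
\begin{equation}\label{eq:local}
|f(\x+\z)-f(\x)|\le8L\rho\|\z\|\le\tfrac12f(\x).
\end{equation}
For $r\le\rho$ it follows that $\bar f(r)\ge8L\rho^2$. Subtracting the constant Taylor term in $m$, and the constant and linear terms in $Q$, we then get from Eqs.~\eqref{eq:local} and~\eqref{eq:taylor} that
\[
\|m(r)\|\le\frac{r\wedge\rho}{\rho},\qquad\|Q(r)\|\le p\,\frac{(r\wedge\rho)^2}{\rho^2},
\]
where $r\wedge\rho=\min\{r,\rho\}$. These bounds also hold for $r>\rho$, simply because $\|\bu\|=1$ and $\|\I-p\bu\bu'\|\le p$. Eq.~\eqref{eq:cond} now gives
\[
f(\x)\,\big\|E[\Phi_1\mid R,S]\big\|\le32Lp^2\Big(\frac{S\wedge\rho}R\Big)^2 .
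\]
Finally, $(S\wedge\rho)/R\le3^{1/p}T$. This is trivial if $R>\rho$, and otherwise Eq.~\eqref{eq:local} gives
\[
T^p\ge\frac{F(S\wedge\rho)}{F(R)}\ge\frac{\frac12v_0f(\x)(S\wedge\rho)^p}{\frac32v_0f(\x)R^p}.
\]
So the left side of Eq.~\eqref{eq:limit} has norm at most $CT^2$. The claim follows, since $\|\nabla f\|^2/f\le2L$, $\|A\|\le C$ and $T\ge1$.

\subsection{Averaging Over the Sample}

\paragraph{The Mean}
By the claim and Eq.~\eqref{eq:moments}, $E\|\Delta_n(\x)\|^2\le C$. So the $\Delta_n(\x)$ are uniformly integrable, and $E[\Delta_n(\x)]\to\zero$ for each $\x$, with $\|E[\Delta_n(\x)]\|\le C$. Take expectations in Eq.~\eqref{eq:limit} and integrate over $\Omega$. Because the distribution of $T$ does not depend on $\x$,
\[
E[I(\X_n,k)]=I(f)+\frac p2E\big[T^{-2}+T^2\big]\int_\Omega A(\x)\,d\x+\int_\Omega E[\Delta_n(\x)]\,d\x .
\]
The first integral is zero by Eq.~\eqref{eq:hess} and Fubini's theorem. The second tends to zero by bounded convergence, as $\Omega$ is bounded. Hence $E[I(\X_n,k)]\to I(f)$.

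\paragraph{The Variance}
We use the Efron--Stein inequality in the following form \citep[Theorem~3.1]{BLM}. If $Z,Z_1,\dots,Z_n$ are square integrable functions of independent $X_1,\dots,X_n$, and $Z_j$ does not depend on $X_j$, then $\mathrm{Var}(Z)\le\sum_jE[(Z-Z_j)^2]$. We apply it entrywise to $Z=\sum_i\Phi_i$, with $Z_j$ the corresponding sum for the sample $\X_n\setminus\{X_j\}$.

Let $N_j$ consist of $j$ and those $i$ for which $X_j$ is among the $k+1$ nearest neighbours of $X_i$. Deleting $X_j$ affects only the terms with $i\in N_j$, and decreases no neighbour distance. Since $\|\Phi_i\|\le2p^2R_i^{-2}$ by Eq.~\eqref{eq:regroup}, we have $\|Z-Z_j\|\le4p^2\sum_{i\in N_j}R_i^{-2}$.

Each $i$ lies in exactly $k+2$ of the sets $N_j$. Moreover $|N_j|\le Ck$. To see this, cover $\R^p$ by a fixed number of cones with apex $X_j$ and angular diameter at most $\pi/3$. If $X_l$ and $X_i$ share a cone and $0<\|X_l-X_j\|<\|X_i-X_j\|$, then $\|X_i-X_l\|<\|X_i-X_j\|$ by the cosine rule. So in each cone, apart from the apex, only the $k+1$ points closest to $X_j$ can have an index in $N_j$. The Cauchy--Schwarz inequality and Eq.~\eqref{eq:R4} now give
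\[
E\big\|I(\X_n,k)-E[I(\X_n,k)]\big\|^2\le\frac{Ck}{n^2}\,E\sum_{j=1}^n\sum_{i\in N_j}R_i^{-4}\le\frac{Ck^2}n\,E[R_1^{-4}]\le C\,\frac{k^{2-4/p}}{n^{1-4/p}} .
\]
This tends to zero by Eq.~\eqref{eq:rate}, which proves Theorem~\ref{thm:main}.\qed

\section{Discussion and Conclusions}\label{sec:conclusions}

The proof shows why $k$ need not grow. The Hessian term has mean zero because its coefficient $E[T^{-2}+T^2]$ is the same at every point, and the value of that coefficient is immaterial.

In applications \citet{Hof} averages $I(\calX,k)$ over a range $k_0\le k\le k_1$. If $k_1(n)$ satisfies Eq.~\eqref{eq:rate}, we can apply Theorem~\ref{thm:main} to the $k\le k_1(n)$ with the largest mean squared error. The triangle inequality then shows that this average also converges in mean square, for any choice of $k_0\geq 1$.

Among densities which satisfy C1 and C2, have a finite DIM, and have an open support with $C^2$ boundary, our two results show that the estimator is consistent if and only if the density is continuous. In particular it is inconsistent for those which are bounded away from zero on their support. Theorem~\ref{thm:main} needs no regularity of the boundary, but we have not classified the discontinuous densities with irregular supports.

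\section*{Appendix: Additional Proofs and Derivations}

This appendix proves Proposition~\ref{prop:jump}. Recall that $\bar f$, $F$ and $m$ depend on the point $\x$.

\subsection*{A Jump at a Smooth Boundary Implies Divergence}

Since $\Omega$ is bounded with $C^2$ boundary and $\nabla f$ is bounded, $f$ is bounded and Lipschitz on $\Omega$. Being discontinuous on $\R^p$, it has a positive limit from within $\Omega$ at some $\y_0\in\partial\Omega$. Eqs.~\eqref{eq:cond}--\eqref{eq:R4} and the variance bound used only that $f$ is bounded, and $S\xrightarrow{P}0$ still holds for each $\x\in\Omega$. As $\tr Q=0$, it therefore suffices to show that
\begin{equation}\label{eq:trace}
E[\tr I(\X_n,k)]=p^2\int_\Omega f(\x)\,E\left[\frac{m(R)'m(S)}{RS}\right]d\x\to\infty .
\end{equation}
Put $h=(k/n)^{1/p}$, so that $h\to0$ and $E[R^{-4}]\le Ch^{-4}$.

We first replace $\Omega$ by a half-space. For $\x\in\Omega$ let $\y$ be a nearest boundary point, and write $\x=\y+\ell\bnu$ with $\ell>0$ and $\bnu$ the inward unit normal at $\y$. Let $m_0(r)$ be the mean of the uniform distribution on the spherical cap $K_r=\{\bu:\bu'\bnu>-\ell/r\}$. It is a non-negative multiple of $\bnu$, which vanishes for $r\le\ell$ and has length at least $c$ for $r\ge2\ell$. (This alignment with the normal is used for boundary estimation by \citealp{CPS}.)

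For $r<\ell$ the conditions $\x+r\bu\in\Omega$ and $\bu\in K_r$ both always hold. For $r\ge\ell$ we have $\|\x+r\bu-\y\|\le2r$. Since $\Omega$ has interior and exterior tangent balls of a fixed radius at $\y$, the two conditions can then differ only if $|\ell+r\bu'\bnu|\le Cr^2$. Such $\bu$ have $\sigma$-measure at most $Cr$, because $\bu'\bnu$ has a bounded density. With the Lipschitz property this gives
\begin{equation}\label{eq:halfspace}
\int\big|f(\x+r\bu)-f(\x)1_{K_r}(\bu)\big|\,d\sigma(\bu)\le Cr .
\end{equation}
Non-negative functions $w,w_0$ with positive integrals satisfy $\big\|w/\|w\|_1-w_0/\|w_0\|_1\big\|_1\le2\|w-w_0\|_1/\|w_0\|_1$. As $\sigma(K_r)\ge1/2$, we deduce that $f(\x)\|m(r)-m_0(r)\|\le Cr$, and hence
\[
f(\x)\,\frac{|m(R)'m(S)-m_0(R)'m_0(S)|}{RS}\le C\,\frac{\|m(R)\|+\|m_0(S)\|}{R}.
\]
The numerator on the right is at most $2$, and tends to zero in probability for each $\x$. By the Cauchy--Schwarz inequality and bounded convergence, replacing $m$ by $m_0$ thus changes the integral in Eq.~\eqref{eq:trace} by $o(1/h)$.

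After this replacement the integrand is non-negative. For $\x\in\Omega$ in a fixed small neighbourhood of $\y_0$ we have $f(\x)\ge c$, and so Eq.~\eqref{eq:halfspace} gives $F(r)\ge cr^p$ for small $r$, uniformly in these $\x$. For fixed $\delta>0$ and large $n$, Markov's inequality gives
\[
P(R<2\delta h)\le C\delta^4,\qquad P(S>h/\delta)\le\frac{E[F(S)]}{F(h/\delta)}\le C\delta^p .
\]
Fix $\delta$ so that these bounds sum to at most $1/2$. The integrand is then at least $c/h^2$ at those $\x$ in the neighbourhood for which $\ell\le\delta h$, and these form a set of volume at least $ch$. So $E[\tr I(\X_n,k)]\ge c/h-o(1/h)\to\infty$.

\subsection*{The Uniform Density on a Ball Satisfies C3 and C4}

In our notation, the two further conditions of \citet{Hof} are as follows.
\begin{itemize}
\item[C3:] There are $l,H>0$ such that $f(\x)^2s^3\le l\,\bar f(r)\bar f(s)$ for all $\x\in\Omega$ and $0<r\le s\le H$.
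\item[C4:] For each $a>0$ there is an $r_0>0$ such that $\int_1^\infty\big(F(r\epsilon^{-1/a})/F(r)\big)^k\,d\epsilon\to0$ as $k\to\infty$, uniformly over $\x\in\Omega$ and $0<r<r_0$.
\end{itemize}
Let $f=1/v_0$ on the open unit ball. Clearly C1 and C2 hold and $I(f)=\zero$. If $\|\x\|<1$, $r<1$ and $\bu'\x\le-\|\x\|/2$, then $\|\x+r\bu\|\le\max\{\|\x\|,r\}<1$. So $\bar f(r)\ge q/v_0$ for $r<1$, where $q=\sigma\{\bu:u_1\ge1/2\}>0$, and C3 follows with $H=1/2$.

For $r<1$ we also have $r\dot F(r)=pv_0r^p\bar f(r)\ge pq\,r^p\ge pq\,F(r)$. Integrating $\dot F/F$ gives $F(\gamma r)\le\gamma^{pq}F(r)$ for $0<\gamma\le1$. The integral in C4 is thus at most $\int_1^\infty\epsilon^{-pqk/a}\,d\epsilon$, which tends to zero as $k\to\infty$.\qed

\end{document}
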